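# Sharp Converses to Regret-to-Confidence-Set Conversion for General (Multinomial) Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-to-confidence-set conversion (R2CS) derives confidence sets for adaptively collected data from the existence of an online learner with small regret. We determine whether the learner is necessary, and how much the conversion can lose, for (multinomial) logistic models with an arbitrary class of bounded logits. Suppose that a model with $K+1$ outcomes has confidence sets of squared diameter $\beta+b\log(1/\delta)$ over $n$ rounds, obtained by any method. We prove that its minimax regret is at most of order $n^{1-\Omega(1/B)}$, where $B=b^{(K+1)/2}\log\beta$. Once $\beta/b^2$ exceeds a polylogarithmic threshold, this is attained up to the constant in the exponent. In particular, such sets with $\beta=o(n)$ and constant $b$ exist exactly when the model is online learnable. Yet regret can be a very poor measure of their size: one model has $\beta=O(\log^4 n)$, while its regret and the error of its maximum likelihood estimator are $n^{1-o(1)}$. The small sets come from a new *paired* conversion, which is optimal up to constant factors for every model.

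| Models | Largest possible regret | Source |
|---|---|---|
| Binary, arbitrary | $n^{1-\Theta(1/(b\log\beta))}$ | Theorems 2, 3 |
| Multinomial, arbitrary | $n^{1-\Theta(1/(b^{(K+1)/2}\log\beta))}$ | Theorems 2, 3 |
| Binary, $N$ possible success probabilities | $\widetilde\Theta(\min\{\beta^{N-1},n\})$ | Theorem 4(a) |
| Binary, containing the constant functions | $\widetilde\Theta(\sqrt{n\beta})$ | Theorem 4(b) |

*Table 1: Regret of models with confidence sets of squared diameter $\beta+b\log(1/\delta)$. In the last two rows, $b$ is a sufficiently large constant. The theorems give the parameter ranges.*

## 1 INTRODUCTION

An optimistic bandit algorithm needs a set that contains the true reward function however the arms were chosen. Its analysis uses the fact that any two members of the set nearly agree on the arms played so far (Russo and Van Roy, 2013).

Online learning is a general source of such sets. Abbasi-Yadkori et al. (2012) built them from the predictions of an online learner. Lee et al. (2024a) introduced R2CS, which needs only the learner's regret bound, and used it to improve guarantees for logistic and multinomial logistic (MNL) bandits. Later work sharpened and generalized these sets (Lee et al., 2024b; Clerico et al., 2025; Kirschner et al., 2025). For any likelihood model, the negative log-likelihood of the truth exceeds that of the maximum likelihood estimator (MLE) by at most
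$$\text{online regret}+\log(1/\delta)$$
with probability at least $1-\delta$.

Lee et al. (2024a) proposed R2CS as a method for general models. Two questions decide how far it can go. Can a model have good confidence sets without having a good online learner? And when it has both, does the regret give the right size?

**Contributions.** We answer both questions without assuming linearity, convexity or finite dimension.

Firstly, we give a conversion that loses only constant factors on every model (Theorem 1). It assigns a separate learner to each candidate and measures regret in pairs.

Secondly, we use it to construct models whose confidence sets are far smaller than their regret (Theorem 2). In one of them, polylogarithmic size is achievable, while any set containing both the truth and the MLE has nearly linear size (Corollary 1).

Thirdly, we show that these constructions are extremal (Theorem 3). Any small confidence sequence implies an online learner with sublinear regret against adversarial outcomes, at the rates in Table 1.

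**Outline.** Section 2 gives the definitions. Sections 3, 4 and 5 prove the three contributions in order. Only two geometric lemmas need separate proofs for MNL models, and Section 6 supplies them.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathcal B(v,s)$ is the closed ball with center $v$ and radius $s$, and $[k]=\{1,\dots,k\}$. Positive constants $c,C$ depend only on the parameters $K$ and $\kappa$ below and may change between occurrences. The horizon is $n\ge2$.

## 2 PROBLEM SETTING

Covariates lie in an arbitrary set $\mathcal X$, and outcomes lie in $\mathcal Y=\{0,e_1,\dots,e_K\}\subset\mathbb R^K$. We identify a distribution on $\mathcal Y$ with its mean $v\in\mathbb R^K$ and write $v[y]$ for the probability of $y$. A *model* $\mathcal F$ is a nonempty class of maps from $\mathcal X$ to such distributions.

**Assumption 1.** For some $\kappa\ge2(K+1)$, every $f\in\mathcal F$ takes values in $\Delta=\{v: v[y]\ge1/\kappa\text{ for all }y\}$.

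This says that the logits are bounded. For $K=1$ it covers $f(x)=1/(1+e^{-\langle x,\theta\rangle})$ with $\|x\|\le1$ and $\|\theta\|\le S$, as well as any nonlinear class of bounded logits. Some noise assumption is needed for a converse, since noiseless outcomes reveal the truth on the sample.

Put $\Lambda=(K+1)\kappa\ge8$. For $a,v\in\Delta$,
$$\sum_y\frac{(a[y]-v[y])^2}{v[y]}\le\Lambda\|a-v\|^2,\qquad \frac{a[y]}{v[y]}\le1+\Lambda\|a-v\|. \tag{1}$$
For any two distributions, $\|a-v\|^2\le2\,\mathrm{TV}(a,v)^2$, so Le Cam's inequality gives
$$\sum_y\sqrt{a[y]v[y]}\le\sqrt{1-\mathrm{TV}(a,v)^2}\le e^{-\|a-v\|^2/4}. \tag{2}$$

In round $s$, a *design* chooses $x_s$ from the past, and then $y_s\sim f_\star(x_s)$. Designs may use finitely supported randomization. Write
$$\mathcal L_t(f)=-\sum_{s\le t}\log f(x_s)[y_s],\qquad d_t(f,g)=\sum_{s\le t}\|f(x_s)-g(x_s)\|^2 .$$

**Definition 1.** A *$\delta$-confidence sequence of size $\rho$* at horizon $n$ consists of sets $\mathcal C_t\subseteq\mathcal F$, $t\le n$, determined by the first $t$ observations, such that:

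- $d_t(f,g)\le\rho$ for all $f,g\in\mathcal C_t$;
- $\mathbb P[f_\star\in\mathcal C_t\text{ for all }t\le n]\ge1-\delta$ for every $f_\star\in\mathcal F$ and every design.

The model is *$(\beta,b)$-estimable* at horizon $n$ if it has such a sequence of size $\beta+b\log(1/\delta)$ for every $\delta\in(0,1)$.

As in R2CS, validity is required even for designs tailored to $f_\star$, such as adversarial arm-sets. If the size bound holds only with probability $1-\delta$, emptying oversized sets meets the definition with $2\delta$.

A *learner* $q$ predicts a distribution $q_s$ after seeing the past and $x_s$. Define $\mathcal L_t(q)$ and $d_t(q,f)$ as above. The minimax regret is
$$\mathrm{Reg}(n)=\inf_q\ \sup_{t\le n,\ x_{1:t},\ y_{1:t},\ f\in\mathcal F}\ \{\mathcal L_t(q)-\mathcal L_t(f)\}.$$
The model is *online learnable* if $\mathrm{Reg}(n)=o(n)$.

We recall the known direction. Suppose that $q$ has regret at most $U$. By (2),
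$$\exp\left(\tfrac12(\mathcal L_t(f_\star)-\mathcal L_t(q))+\tfrac14d_t(q,f_\star)\right)$$
is a supermartingale. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. So the sets $\{f:d_t(q,f)\le2U+4\log(1/\delta)\}$ are valid, and
$$\text{regret at most }U\quad\Longrightarrow\quad(8U,16)\text{-estimable}. \tag{3}$$

## 3 A LOSSLESS CONVERSION

**Overview and Main Theorem.** R2CS asks one learner to compete with the entire model. A small diameter requires less: whenever two candidates are far apart, at least one must be rejected. We therefore give each candidate its own learner.

**Definition 2.** Let $\lambda>0$. Learners $(q^f)_{f\in\mathcal F}$ have *$\lambda$-paired regret* at most $U$ if, for all $f,g\in\mathcal F$ and all data of length $t\le n$,
$$[\mathcal L_t(q^f)-\mathcal L_t(f)]+[\mathcal L_t(q^g)-\mathcal L_t(g)]+\lambda d_t(f,g)\le U .$$

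**Theorem 1 (Paired Conversion).**

*(a) If $(q^f)$ has $\lambda$-paired regret at most $U$, then*
$$\mathcal C_t=\{f:\mathcal L_t(f)-\mathcal L_t(q^f)\le\log(1/\delta)\}$$
*is a $\delta$-confidence sequence of size $(U+2\log(1/\delta))/\lambda$.*

*(b) If $\mathcal F$ is $(\beta,b)$-estimable, then some learners have $\frac1{2b}$-paired regret at most $\frac\beta{2b}+3$.*

Thus, whenever any method achieves $(\beta,b)$, the paired conversion achieves $(\beta+6b,4b)$.

### 3.1 Complete Proof of Theorem 1

For (a), apply Ville's inequality to the martingale $\exp(\mathcal L_t(f_\star)-\mathcal L_t(q^{f_\star}))$. The size bound follows from Definition 2.

For (b) and each integer $j\ge1$, take an $e^{-j}$-confidence sequence $\mathcal C^j$ of size $\beta+bj$. For a history $z$ of length $t$, let $W^{f,j}(z)$ be the supremum, over designs continuing $z$, of the probability under $f$ that $f\notin\mathcal C^j_s$ for some $s\le n$. This is at most $e^{-j}$ at the empty history and equals $1$ if $f\notin\mathcal C^j_t$. For $t<n$ and every $x$,
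$$W^{f,j}(z)\ge\sum_yf(x)[y]\,W^{f,j}(z,x,y).$$

The function $W^f=\frac13(1+\sum_{j\ge1}e^{j/2}W^{f,j})$ satisfies the same inequality and starts below $1$. In particular, it is finite. Let $q^f$ predict $y$ with probability proportional to $f(x)[y]\,W^f(z,x,y)$. Telescoping gives
$$\mathcal L_t(f)-\mathcal L_t(q^f)\ge\log W^f(z).$$

Let $j$ be the largest integer with $\beta+bj<d_t(f,g)$. If $j\ge1$, one of $f,g$ lies outside $\mathcal C^j_t$, so $W^f(z)W^g(z)\ge e^{j/2}/9$. This also holds if $j\le0$. Since $j\ge(d_t(f,g)-\beta)/b-1$, the paired regret is at most $\frac\beta{2b}+\frac12+\log9$. ∎

### 3.2 Bounding the Paired Regret

An *expert* maps $x_{1:s}$ to a vector in $\mathbb R^K$. The next lemma shows that it suffices to predict a coarse comparison of two candidates when one of them is known.

**Lemma 1.** *Suppose that maps $\phi_{f,g}=-\phi_{g,f}:\mathcal X\to\mathbb R^K$ satisfy, pointwise,*
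$$\langle\phi_{f,g},g-f\rangle-\tfrac12\|\phi_{f,g}\|^2\ge\lambda\|g-f\|^2. \tag{4}$$
*Suppose also that each $f$ has at most $M$ experts such that, for every $g$ and every covariate sequence of length at most $n$, one of them outputs $\phi_{f,g}(x_s)$ in all rounds. Then some learners have $\lambda$-paired regret at most $2\log M$.*

*Proof.* Turn an expert's output $\phi$ into the prediction $p[y]\propto f(x)[y]e^{\langle\phi,y\rangle}$. The range of $\langle\phi,y\rangle$ has length at most $\sqrt2\|\phi\|$. Hoeffding's lemma therefore gives
$$\log\frac{p[y]}{f(x)[y]}\ge\langle\phi,y-f(x)\rangle-\tfrac14\|\phi\|^2 .$$
Let $q^f$ be the uniform Bayes mixture of these predictors. Its loss exceeds that of each by at most $\log M$. Add the display for $(f,\phi_{f,g})$ and $(g,-\phi_{f,g})$. The outcome $y$ cancels and leaves the left side of (4). Sum over the rounds. ∎

## 4 CONFIDENCE SETS FAR BELOW THE REGRET

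**Overview and Main Theorem.** From now on, write
$$B=b^{(K+1)/2}\log\beta .$$

**Theorem 2 (Separation).** *Let $n\ge C$, $b\ge16$ and $\beta\ge Cb^2\log^4n$. Some finite model is $(\beta,b)$-estimable at horizon $n$ and has*
$$\mathrm{Reg}(n)\ge c\,n^{1-C/B}.$$
*The lower bound holds in expectation even when the outcomes are drawn from a member of the model.*

The model need not depend on the horizon. Appendix B.1 proves the following.

**Corollary 1.** *There is a single model with $K=1$ and $\kappa=4$ such that:*

1. *it is $(C\log^4n,8)$-estimable at every horizon $n$;*
2. *$\mathrm{Reg}(n)=n^{1-\Theta(1/\log\log n)}$;*
3. *under a suitable design, with probability tending to one, every MLE $\hat f$ has $d_n(\hat f,f_\star)\ge n^{1-O(1/\log\log n)}$.*

By the last item, no choice of radius repairs a likelihood ratio set centered at the MLE.

**Proof Sketch of Theorem 2.** We nest blocks $r$ levels deep, with $k$ blocks per level. An online learner must discover $k^r$ bits. However, at each level, two candidates need a detailed comparison only in the first block where they differ. In every other block they agree, or one of them takes a default value. Comparing them takes only about $rk\log n$ bits.

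### 4.1 Complete Proof of Theorem 2

Call distinct points $v_0,\dots,v_r\in\Delta$ a *$\lambda$-staircase* if there are vectors $\psi_1,\dots,\psi_r$ with
$$\langle\psi_j,v_j-v_i\rangle-\tfrac12\|\psi_j\|^2\ge\lambda\|v_j-v_i\|^2\qquad\text{for all }i<j. \tag{5}$$

**Lemma 2.** *Given a $\lambda$-staircase and $k\ge2$, put $m=\lceil\|v_1-v_0\|^{-2}\rceil$. There is a finite model with values in the staircase such that, for every $n$, Lemma 1 applies with $M=(2n+2)^{rk}$ and*
$$\mathrm{Reg}(n)\ge\tfrac1{50}\min\{k^r,\lfloor n/m\rfloor\}.$$

*Proof.* **Construction.** Let $\mathcal F_1$ consist of all maps from $\mathcal X_1=[k]$ to $\{v_0,v_1\}$. For $j\ge2$, an element of $\mathcal F_j$ is a tuple $f=(f^1,\dots,f^k)\in\mathcal F_{j-1}^k$. An element of $\mathcal X_j$ is a pair $(p,x)$, where $x\in\mathcal X_{j-1}$ and $p\in\mathcal F_{j-1}^{i-1}$ for some $i\in[k]$. Set
$$f(p,x)=\begin{cases}f^i(x)&\text{if }p=(f^1,\dots,f^{i-1}),\\ v_j&\text{otherwise.}\end{cases}$$
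Members of $\mathcal F_j$ take values in $\{v_0,\dots,v_j\}$. The model is $\mathcal F_r$.

**Experts.** If $f(x)=v_i$ and $g(x)=v_j$, let $\phi_{f,g}(x)$ be $\psi_j$, $0$ or $-\psi_i$ according as $i<j$, $i=j$ or $i>j$. This is antisymmetric, and (5) gives (4).

Let $M_j$ be the number of experts needed for $\mathcal F_j$. Guessing $g$ gives $M_1\le2^k$. For $j\ge2$, the zero expert handles $g=f$. Every other expert for $f$ guesses three things:

- the first index $i$ with $f^i\ne g^i$;
- an expert for $f^i$ in $\mathcal F_{j-1}$;
- for each $l=i,\dots,k-1$, the first round in which $p=(g^1,\dots,g^l)$, or that there is no such round.

With correct guesses, the expert recognizes each of these prefixes of $g$ from its first appearance onward. On $(p,x)$ it outputs:

- the answer of the guessed expert if $p=(f^1,\dots,f^{i-1})$, running that expert only on such rounds;
- $\psi_j$ if $p$ is a longer prefix of $f$;
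- $-\psi_j$ if $p$ is a longer prefix of $g$;
- $0$ otherwise, since then $f(p,x)=g(p,x)$.

These outputs equal $\phi_{f,g}$. Hence $M_j\le1+k(n+1)^{k-1}M_{j-1}\le(2n+2)^kM_{j-1}$.

**Regret.** There is a complete binary decision tree of depth $k^j$, with answers $v_0$ and $v_1$, whose leaves are the members of $\mathcal F_j$. For $j=1$, query all $k$ points. For $j\ge2$, use the previous tree with empty $p$ to find $f^1$, then with $p=(f^1)$ to find $f^2$, and so on.

Draw $f_\star$ uniformly from $\mathcal F_r$ and present each covariate on its path $m$ times. At the start of a block, its value is uniform on $\{v_0,v_1\}$ and independent of the past. Let $P_0,P_1$ be the two laws of the block's outcomes, and let $Q$ be the law defined by the learner's predictions. By Pinsker's inequality, the triangle inequality and (2), the expected excess loss on the block is
$$\tfrac12\mathrm{KL}(P_0\|Q)+\tfrac12\mathrm{KL}(P_1\|Q)\ge\tfrac12\mathrm{TV}(P_0,P_1)^2\ge\tfrac12(1-e^{-1/4})^2>\tfrac1{50}.$$
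Sum over the complete blocks. ∎

**Lemma 3.** *For $b\ge16$ and $r\ge1$, there is a $(2/b)$-staircase $v_0,\dots,v_r$ with $\|v_1-v_0\|\ge c\exp(-Cr/b^{(K+1)/2})$.*

*Proof for $K=1$.* Put $\gamma=16/b$ and $R_j=\frac14(1+\gamma)^{j-r}$. Take $v_0=\frac12$ and, for $j\ge1$, $v_j=\frac12+R_j$ and $\psi_j=\gamma R_j/2$. For $i<j$ we have $\psi_j\le v_j-v_i\le R_j$. The left side of (5) is thus at least $\psi_j(v_j-v_i)/2\ge\frac\gamma4(v_j-v_i)^2$. Also $v_1-v_0\ge\frac14e^{-\gamma r}$. Section 6 treats $K\ge2$. ∎

**Wrapping up the proof.** Use Lemmas 2 and 3 with $k=\lceil\sqrt\beta\rceil$ and $r=\lceil2\log n/\log\beta\rceil$, so that $k^r\ge n$. By Lemma 1 and Theorem 1(a), the model is $(brk\log(2n+2),b)$-estimable. The first parameter is at most $Cb\sqrt\beta\log^2n$, which is at most $\beta$ by assumption. Lemma 3 gives $m\le Cn^{C/B}$, and this is at most $n$ for large $n$. Hence the regret is at least $n/(100m)\ge cn^{1-C/B}$. ∎

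## 5 REGRET FROM CONFIDENCE SETS

### 5.1 The Converse and Its Consequences

Our main result says that no model separates the two quantities further.

**Theorem 3 (Converse to R2CS).** *Let $b\ge1$ and $\beta\ge3b$. Every model that is $(\beta,b)$-estimable at horizon $n$ has*
$$\mathrm{Reg}(n)\le C\,n^{1-c/B}.$$

The hypothesis concerns only data generated by the model. The conclusion holds for arbitrary outcome sequences. The proof also yields the next two results, as shown in Appendices B.2 and B.3.

**Corollary 2 (Online Learning Is Necessary).** *A model is online learnable if and only if it is $(\beta_n,b)$-estimable at every horizon $n$, for some constant $b$ and some $\beta_n=o(n)$. If it is not online learnable, there is $c_{\mathcal F}>0$ such that, for all $n$ and $\delta\le1/10$, the size $\rho$ of any $\delta$-confidence sequence satisfies*
$$\max\{\rho,\log(1/\delta)\}\ge c_{\mathcal F}\sqrt{n\log(1/\delta)} .$$

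**Theorem 4 (Structured Models).** *Let $K=1$, and let $\mathcal F$ satisfy the hypothesis of Theorem 3.*

*(a) If all values of $\mathcal F$ lie in a set $G\subset\Delta$ of $N\ge2$ points, then*
$$\mathrm{Reg}(n)\le C_G(b\beta)^{N-1}\log^2n,$$
*where $C_G$ depends on $G$ and $\kappa$. For every such $G$ and every $k\ge2$, some model with values in $G$ is $(C_Gk\log n,C_G)$-estimable and has regret at least $\frac1{50}\min\{k^{N-1},\lfloor n/C_G\rfloor\}$.*

*(b) If $\mathcal F$ contains all constant maps into $\Delta$, then*
$$\mathrm{Reg}(n)\le Cb\sqrt{n\beta\log n}.$$
*For $\log n\le\beta\le n/16$, some model containing the constants is $(C\beta,C)$-estimable and has regret at least $\sqrt{n\beta}$.*

**Comparison to Prior Arts.** Rakhlin and Sridharan (2017) proved an equivalence between regret inequalities and tail bounds for suprema of martingales. That result concerns a given statistic, whereas Theorem 3 allows any construction of confidence sets. Corollary 1 shows that the distinction matters.

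Foster et al. (2024) convert offline estimators into online ones. For finite classes they obtain online error $O((\beta+1)\log|\mathcal F|)$ from offline error $\beta$. For binary classification they show that the Littlestone dimension characterizes learnability in their protocol. Their conversions rely on a bound on the complexity of the class. Here that bound is deduced from the existence of the confidence sets.

Clerico et al. (2025) note that the learner in an R2CS argument may be told the truth. The resulting sets centered at the MLE remain subject to Corollary 1.

### 5.2 Proof Sketch of Theorem 3

Fix a candidate $f$. A *fork* is a distribution over alternative values at a covariate whose mean is close to $f(x)$ relative to its spread. A deep tree of forks produces alternatives that are far from $f$ but hard to detect. Small confidence sets therefore exclude such trees (Lemma 4).

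The difficulty is that a tree witnessing large regret may have few forks for every fixed $f$. We draw several candidates from successively smaller sets of its leaves, choosing each set to have no substantial fork for the preceding candidate (Lemma 6). At a suitable covariate, their values form a sequence in which each term is far from the convex hull of the earlier ones. Such sequences are short (Lemma 5). This bounds the depth of the tree and hence the regret (Lemma 7).

### 5.3 Complete Proof of Theorem 3

We need only one confidence sequence. Suppose that it has level $\delta\le1/10$ and size $\rho\ge\ell:=\log(1/\delta)$. Set
$$D=\lceil4500\Lambda^3\rho^2/\ell\rceil,\qquad\eta=15\Lambda\rho/D<1 . \tag{6}$$

Fix $\varepsilon\in(0,1]$ and $0\le\zeta\le1/(10\Lambda n)$. Let $G\subset\Delta$ be a set of $N$ points such that every value of $\mathcal F$ is within $\zeta$ of $G$. Let $\bar f(x)$ be a nearest point of $G$ to $f(x)$. For $V\subseteq\mathcal F$, write $V_{x,a}=\{g\in V:\bar g(x)=a\}$.

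A *fork for $v\in G$* is a distribution $w$ on $G$ such that, with $R=\max_{a\in\operatorname{supp}w}\|a-v\|$,
$$R\ge\varepsilon/2,\qquad\|\mathbb E_wa-v\|\le2\eta R,\qquad\mathbb E_w\|a-v\|^2\ge\eta R^2 .$$
A set $A\subseteq G$ supports a fork for $v$ whenever
$$R:=\max_{a\in A}\|a-v\|\ge\varepsilon/2\quad\text{and}\quad\operatorname{dist}(v,\operatorname{conv}A)\le\eta R. \tag{7}$$
To see this, put weight $\eta$ on a farthest point of $A$. Put the remaining weight on a distribution whose mean is the point of $\operatorname{conv}A$ nearest to $v$.

Define the *rank* $\mathrm{rk}_f(V)$ recursively. It is at least $0$ if $V$ is nonempty. It is at least $j+1$ if there are $x$ and a fork $w$ for $\bar f(x)$ with $\mathrm{rk}_f(V_{x,a})\ge j$ for all $a\in\operatorname{supp}w$. Rank is monotone in $V$.

**Upper Bounding the Rank: A Second-Moment Argument.**

**Lemma 4.** *If $2D\le n\varepsilon^2$, then $\mathrm{rk}_f(\mathcal F)<D$ for every $f\in\mathcal F$.*

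*Proof.* Otherwise there is a tree of depth $D$ whose nodes carry a covariate $x$ and a fork $w$ for $v=\bar f(x)$. The children of a node are indexed by $\operatorname{supp}w$. Each leaf carries a function $g$ whose rounding takes the values on its path.

At each node, put $\sigma^2=\mathbb E_w\|a-v\|^2$ and $m=\lceil\eta/(\Lambda\sigma^2)\rceil$. Then
$$(m-1)\Lambda\sigma^2\le\eta,\qquad(m-1)\Lambda R^2\le1,\qquad m\le2/\varepsilon^2. \tag{8}$$
We descend the tree in two ways, presenting each node's covariate $m$ times.

- Under $Q$, draw $a\sim w$, draw the $m$ outcomes from $a$, and move to child $a$.
- Under $P$, draw the outcomes from $v$. Then draw the child from its conditional law under $Q$ given those outcomes.

Both descents end at a time $T\le n$. The law $P$ is an adaptive design with truth $\bar f$. Given the leaf, $Q$ is a fixed design with truth $\bar g$. By (1), rounding the truth multiplies the probability of a transcript by at most $(1+\Lambda\zeta)^n<1.11$. Therefore
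$$P[f\notin\mathcal C_T]\le1.11\delta,\qquad Q[g\notin\mathcal C_T]\le1.11\delta. \tag{9}$$

We first show that $g$ is usually far from $f$. A block contributes $X=m\|a-v\|^2$ to $d_T(\bar f,\bar g)$. Since $R^2\le2$, (8) gives $X\le3$. Its conditional mean under $Q$ is at least $\eta/\Lambda$. Using $e^{-X/3}\le1-X/5$ and Markov's inequality,
$$Q[d_T(\bar f,\bar g)\le4\rho]\le\exp\Big(\frac{4\rho}3-\frac{\eta D}{5\Lambda}\Big)=e^{-5\rho/3}\le\delta .$$
Outside this event, $\sqrt{d_T(f,g)}>2\sqrt\rho-2\zeta\sqrt n\ge\sqrt\rho$, so $\mathcal C_T$ cannot contain both $f$ and $g$. With (9), this gives $Q[f\notin\mathcal C_T]\ge3/4$.

We next bound the divergence. The ratio $dQ/dP$ is a product of one factor per block, namely $\mathbb E_w\prod_sa[y_s]/v[y_s]$. Under $P$, this factor has conditional second moment $\mathbb E(1+Z)^m$, where $a,a'$ are independent draws from $w$ and
$$Z=\sum_y\frac{(a[y]-v[y])(a'[y]-v[y])}{v[y]} .$$
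By (1) and Cauchy–Schwarz,
$$|Z|\le\Lambda R^2,\qquad\mathbb EZ\le4\Lambda\eta^2R^2,\qquad\mathbb EZ^2\le\Lambda^2\sigma^4 .$$
Taylor's theorem and (8) give $(1+Z)^m\le1+mZ+e(m-1)^2Z^2$. Also $m\Lambda R^2\le1+2\Lambda$. Hence
$$\mathbb E(1+Z)^m\le1+(4+8\Lambda+e)\eta^2\le1+10\Lambda\eta^2 .$$
By (6), $\mathbb E_P(dQ/dP)^2\le e^{10\Lambda\eta^2D}\le e^{\ell/2}$. Cauchy–Schwarz and (9) now yield
$$\tfrac9{16}\le Q[f\notin\mathcal C_T]^2\le1.11\,\delta\,e^{\ell/2}=1.11\sqrt\delta<0.36,$$
a contradiction. ∎

**Finding Forks: Growth of the Convex Hull.** Call an integer $h\ge1$ *sufficient* if every sequence $v_0,\dots,v_{h+1}$ in $G$ with $\|v_0-v_1\|\ge\varepsilon$ has a term $v_j$, $j\ge2$, for which the earlier terms support a fork.

**Lemma 5.** *Some $h\le C\eta^{-(K+1)/2}\log(2/\varepsilon)$ is sufficient.*

*Proof for $K=1$.* Suppose that a sequence has no such term. For $j\ge2$ we have $R_j:=\max_{i<j}\|v_j-v_i\|\ge\varepsilon/2$, so (7) implies
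$$\operatorname{dist}(v_j,\operatorname{conv}\{v_0,\dots,v_{j-1}\})>\eta R_j. \tag{10}$$
Each such term multiplies the length of the spanned interval by more than $1+\eta$. Thus $(1+\eta)^h\varepsilon\le1$, and every larger $h$ is sufficient. Section 6 treats $K\ge2$. ∎

**From Ranks to a Global Dimension: Nested Partitions.** An *$\varepsilon$-tree* for $V$ is a complete binary tree with a covariate at each internal node. The two outgoing edges carry values in $G$ at distance at least $\varepsilon$. Each leaf carries a member of $V$ whose rounding takes the values on its path. Let $\dim(V)$ be the supremum of the depths of such trees, with $\dim(\emptyset)=-1$.

**Lemma 6.** *If $h$ is sufficient and $\mathrm{rk}_f(\mathcal F)<D$ for all $f\in\mathcal F$, then $\dim(\mathcal F)\le CD^h\log(D^hN)$.*

*Proof.* Call a finite nonempty set $V$ *$(f,\tau)$-good* if, for every $x$, every fork for $\bar f(x)$ has a value $a$ in its support with $|V_{x,a}|<2^{-\tau}|V|$.

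If $V$ is not good, all parts $V_{x,a}$ of some fork have relative size at least $2^{-\tau}$. By the definition of rank, one of them has smaller rank than $V$. The rank can drop at most $D-1$ times, so every $V$ has a good subset of relative size at least $2^{-\tau(D-1)}$.

Removing such subsets repeatedly partitions $V$ into good cells. For $u>0$, call a cell *small* if its size is below $2^{-u-\tau(D-1)}|V|$. A small cell can be removed only after the remainder has shrunk below $2^{-u}|V|$. Small cells therefore cover at most a $2^{-u}$ fraction of $V$.

Now take an $\varepsilon$-tree of depth $L\ge1$, and let $V_0$ be its $2^L$ distinct leaf functions. Set
$$u=\log_2(3(h+1)LN),\qquad\tau_h=u,\qquad\tau_{i-1}=u+D\tau_i .$$
Then $\tau_0\le2uD^h$. We show that $L<\tau_0$, which gives the lemma on solving for $L$. Suppose instead that $L\ge\tau_0$.

Draw $g$ uniformly from $V_0$. For $i=1,\dots,h$:

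1. Draw $f_{i-1}$ uniformly from $V_{i-1}$.
2. Partition $V_{i-1}$ into $(f_{i-1},\tau_i)$-good cells as above, without looking at $g$.
3. Let $V_i$ be the cell containing $g$.

Finally, draw $f_h$ uniformly from $V_h$. Given $V_0,f_0,\dots,f_{i-1},V_i$, the functions $g$ and $f_i$ are independent and uniform on $V_i$.

Except with probability $h2^{-u}$, none of the selected cells is small. In that case $2^{-\tau_i}|V_i|\ge2^{-\tau_{i-1}}|V_{i-1}|$ for every $i$, so
$$2^{-u}|V_h|\ge2^{-\tau_i}|V_i|\ge2^{L-\tau_0}\ge1. \tag{11}$$
The probability that (11) holds and $f_h=g$ is thus at most $2^{-u}$.

Call $a$ *common at $x$ in $V$* if $|V_{x,a}|\ge2^{-u}|V|$. A uniform member of $V$ has an uncommon value at a fixed $x$ with probability at most $N2^{-u}$. By conditional independence, both statements below hold except with probability $(h+1)LN2^{-u}$.

- For every $j\in[h]$ and every $x$ on the path of $g$, the value $\bar f_j(x)$ is common at $x$ in $V_j$.
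- For every $x$ on the path of $f_h$, the value $\bar g(x)$ is common at $x$ in $V_h$.

The failure probabilities total at most $2/3$. Fix a realization with no failure, and let $x$ be the covariate at which the paths of $g$ and $f_h$ split. The sequence
$$\bar g(x),\ \bar f_h(x),\ \bar f_{h-1}(x),\ \dots,\ \bar f_0(x)$$
starts with two values at distance at least $\varepsilon$. Since $h$ is sufficient, for some $i\in[h]$ the values $\bar f_i(x),\dots,\bar f_h(x),\bar g(x)$ support a fork for $\bar f_{i-1}(x)$.

Each of these values is common at $x$ in some $V_j$ with $V_h\subseteq V_j\subseteq V_i$. By (11), each is taken by at least $2^{-u}|V_h|\ge2^{-\tau_i}|V_i|$ members of $V_i$. This contradicts the fact that $V_i$ is $(f_{i-1},\tau_i)$-good. ∎

**From Dimension to Regret.** This step is standard (Littlestone, 1988; Ben-David et al., 2009; Rakhlin et al., 2015).

**Lemma 7.** *If $L=\dim(\mathcal F)$ is finite, then $\mathrm{Reg}(T)\le L\log(1+NT)+\Lambda(\varepsilon+\zeta)T$ for every $T$.*

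*Proof.* Consider predictors indexed by lists of at most $L$ pairs in $[T]\times G$ with distinct rounds. There are at most $(1+NT)^L$ lists. Each predictor maintains a set $V$, initially $\mathcal F$. By default, it predicts a value $a\in G$ maximizing $\dim(V_{x,a})$. In a listed round, it predicts the listed value $a$ and replaces $V$ by $V_{x,a}$.

Given $f$ and the covariates, build a list by adding $(s,\bar f(x_s))$ whenever the default is at least $\varepsilon$ from $\bar f(x_s)$. Each addition lowers $\dim(V)$, since otherwise these two values would give a deeper tree for $V$. As $f$ stays in $V$, there are at most $L$ additions. The resulting predictor is always within $\varepsilon+\zeta$ of $f$. Apply (1) and take the uniform Bayes mixture over all lists. ∎

**Wrapping up the proof.** Take $\ell=\beta/b\ge3$ and $\rho=2\beta$. Then $D\le Cb\beta$ and $\eta\ge c/b$. Take $\zeta=1/(10\Lambda n)$ and a grid with $N\le(Cn)^K$. By Lemma 5,
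$$D^h\le(2/\varepsilon)^{C_1B}$$
for a constant $C_1$, which we enlarge so that $C_1B\ge2$. Choose $\varepsilon=2n^{-1/(4C_1B)}$.

If $\varepsilon>1$, the theorem follows from $\mathrm{Reg}(n)\le n\log(K+1)$. Otherwise $D\le D^h\le n^{1/4}$ and $\varepsilon\ge2n^{-1/8}$, so $2D\le n\varepsilon^2$. Lemmas 4, 6 and 7 give
$$\mathrm{Reg}(n)\le Cn^{1/4}\log^2n+Cn\varepsilon\le Cn^{1-1/(4C_1B)}. \qquad∎$$

## 6 EXTENSION TO MNL MODELS

It remains to prove Lemmas 3 and 5 for $K\ge2$. They show where the exponent $(K+1)/2$ comes from.

**Proof of Lemma 3.** Let $v_0$ be the uniform distribution and put $R_0=\frac12(K+1)^{-3/2}$, so that $\mathcal B(v_0,R_0)\subseteq\Delta$. Put $\gamma=16/b$. Choose a $\sqrt\gamma$-separated set $\mathcal U$ of unit vectors with $|\mathcal U|\ge c\gamma^{-(K-1)/2}$, and let $J=\lfloor(r-1)/|\mathcal U|\rfloor$. List the points
$$v_0+R\nu,\qquad\nu\in\mathcal U,\quad R=R_0(1+\gamma)^{-i},\quad0\le i\le J,$$
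in order of increasing $R$, and keep the first $r$.

Let $v=v_0+R\nu$ be one of them, and let $v'$ be $v_0$ or any other earlier point. Whether $v'$ lies on the same sphere or a smaller one,
$$\langle\nu,v-v'\rangle\ge\gamma R/2 .$$
Since $v'\in\mathcal B(v_0,R)$, we also have $\|v-v'\|^2\le2R\langle\nu,v-v'\rangle$. For $\psi=\gamma R\nu/2$, these two bounds give
$$\langle\psi,v-v'\rangle-\tfrac12\|\psi\|^2\ge\tfrac12\langle\psi,v-v'\rangle\ge\tfrac\gamma8\|v-v'\|^2 .$$
This is (5) with $\lambda=2/b$. Finally, $\|v_1-v_0\|\ge R_0e^{-\gamma J}$ and $\gamma J\le Cr/b^{(K+1)/2}$. ∎

**Proof of Lemma 5.** A sequence without the required fork again satisfies (10). Group the indices $j\ge2$ by the dyadic interval $(s/2,s]$ that contains the diameter of $\{v_0,\dots,v_j\}$. There are at most $C\log(2/\varepsilon)$ groups.

Fix a group. Each of its indices has $R_j>s/4$. By (10), there is a unit vector $\nu_j$ with $\langle\nu_j,v_j-v_i\rangle>\eta s/4$ for all $i<j$. Consequently the cap
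$$\{z\in\mathcal B(v_j,s):\langle\nu_j,z-v_j\rangle\ge s-\eta s/4\}$$
misses $\mathcal B(v_i,s)$ for every $i<j$. The caps of the group are therefore disjoint, and all lie in $\mathcal B(v_0,2s)$.

Each cap contains a cone of height $\eta s/4$ and base radius $s\sqrt\eta/2$, so its volume is at least $c\eta^{(K+1)/2}s^K$. The group thus has at most $C\eta^{-(K+1)/2}$ indices. Sum over the groups. ∎

## 7 CONCLUSION

Online learnability is necessary and sufficient for nontrivial confidence sets of the form that R2CS provides. Regret does not determine their size, and Theorems 2 and 3 identify the largest possible discrepancy. Paired regret determines the size for every model, up to constant factors.

These results are information-theoretic, and the constants in the two exponents are not matched. The separating models are nonconvex and were built for this purpose, so they do not change the known bounds for logistic bandits on a Euclidean ball. Two questions remain: the sharp relation for convex parameter sets with arbitrary arm-sets, and when paired confidence sets can be computed efficiently.

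## A FURTHER RELATED WORK

**Confidence Sets by Testing.** Using a different bet for each candidate is standard in anytime-valid inference (Waudby-Smith and Ramdas, 2024). The passage from tests to supermartingales in Theorem 1(b) goes back to Ville (1939); see also Ramdas et al. (2020). Theorem 1 adds the pathwise paired criterion for diameter. Lemma 1 is in the spirit of estimation by pairwise tests (Birgé, 1983).

**Lower Bounds.** The MLE can be suboptimal even without adaptivity (Birgé and Massart, 1993). Theorem 2 also separates confidence sets from every online predictor on well-specified data. Lattimore (2023) and Chen et al. (2026) prove lower bounds under adaptive covariates in linear models.

**Proof Techniques.** Lemma 4 uses the second-moment method for mixtures (Ingster and Suslina, 2003). The good sets in Lemma 6 are modeled on those of the stable regularity lemma (Malliaris and Shelah, 2014). The cap argument in Section 6 adapts a classical device from the approximation of convex bodies (Dudley, 1974).

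## B MISSING PROOFS

### B.1 Proof of Corollary 1

For $i\ge2$, the points $v_j=\frac12+2^{j-3i}$, $0\le j\le i$, form a $\frac14$-staircase with $\psi_j=2^{j-1-3i}$. Apply Lemma 2 with $r=k=i$ to obtain a model $\mathcal F^{(i)}$. Let $\mathcal F$ be the product of these models on the disjoint union of their domains.

*Item 1.* Components with $16^i>n$ contribute at most $1$ in total to any $d_t(f,g)$. Use $\phi=0$ on them, and products of experts on the others. Then
$$\log M\le\sum_{16^i\le n}i^2\log(2n+2)\le C\log^4n .$$
The proof of Lemma 1 gives $\frac14$-paired regret at most $2\log M+\frac14$. Apply Theorem 1(a).

*Item 2.* Let $i$ be the least integer with $i^i\ge n$, so that $i=O(\log n/\log\log n)$. Lemma 2 gives regret at least $\lfloor n64^{-i}\rfloor/50$. The upper bound follows from item 1 and Theorem 3.

*Item 3.* Use the same $i$ and put $\varepsilon=8^{-i}$. Descend the decision tree of $\mathcal F^{(i)}$ for $n$ steps, taking the edge $v_1$ when $y_s=1$ and the edge $v_0$ otherwise. Let $g$ agree with the resulting path. Since $f_\star\ge\frac12$, the conditional mean of $\log(2g(x_s)[y_s])$ is at least
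$$\tfrac12\log(1+4\varepsilon)+\tfrac12\log(1-2\varepsilon)=(1-o(1))\varepsilon .$$
The conditional mean of $\log(2f_\star(x_s)[y_s])$ is at most $4\cdot16^{-i}=o(\varepsilon)$.

The increments are bounded and $n\varepsilon^2\to\infty$. By Azuma's inequality, $\mathcal L_n(f_\star)-\mathcal L_n(g)\ge n\varepsilon/2$ with probability tending to one. The same then holds with an MLE $\hat f$ in place of $g$. The loss is $4$-Lipschitz on $\Delta$, so Cauchy–Schwarz gives $d_n(\hat f,f_\star)\ge n\varepsilon^2/64$. ∎

### B.2 Proof of Corollary 2

For an online learnable model, (3) gives the required sets.

Otherwise, fix $\varepsilon\in(0,1]$ with $\limsup_T\mathrm{Reg}(T)/T>2\Lambda\varepsilon$. Given a confidence sequence, replace its size $\rho$ by $\max\{\rho,\ell\}$ and take $\zeta=\min\{\varepsilon,1/(10\Lambda n)\}$. Lemma 7 forces $\dim(\mathcal F)=\infty$. Lemmas 4, 5 and 6 then force $2D>n\varepsilon^2$. By (6), this is the stated lower bound.

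If this model is $(\beta_n,b)$-estimable, we may assume $b\ge1$. Apply the bound with $\ell=\max\{3,\beta_n/b\}$ and $\rho=2b\ell$. It gives $4b^2\ell\ge c_{\mathcal F}^2n$, which excludes $\beta_n=o(n)$. ∎

### B.3 Proof of Theorem 4

Take $\ell=\beta/b$ and $\rho=2\beta$, so that $D\le Cb\beta$ and $\eta\ge c/b$.

**(a)** Use $G$ itself as the grid, with $\zeta=0$ and $\varepsilon$ equal to its smallest gap. If $2D>n\varepsilon^2$, the bound $\mathrm{Reg}(n)\le n$ suffices. Otherwise Lemma 4 applies.

Any $N+1$ points of $G$ contain a repetition, so $h=N-1$ is sufficient by (7). Lemma 6 gives $\dim(\mathcal F)\le C_GD^{N-1}\log n$. The predictor in Lemma 7 now matches $f$ exactly, so the linear term of that lemma disappears. This proves the upper bound.

For the lower bound, the points of $G$ in increasing order form an $(\varepsilon/2)$-staircase with $\psi_j=\varepsilon$. Apply Lemma 2 with $r=N-1$, then Lemma 1 and Theorem 1(a).

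**(b)** Use the grid from the proof of Theorem 3. Take $\varepsilon=C_2b\sqrt{\beta\log n/n}$, with $C_2$ large enough that $2D\le n\varepsilon^2$. If $\varepsilon>1$, the bound is trivial.

Let $H$ be a maximal $(\eta\varepsilon/2)$-separated subset of $G$, regarded as a set of constant functions. Put $\Phi(V)=\sum_{v\in H}\mathrm{rk}_v(V)$. Consider a node of an $\varepsilon$-tree with edge values $a,a'$. Some $v\in H$ is within $\eta\varepsilon/2$ of $a$, so $\{a,a'\}$ supports a fork for $v$ by (7). Restricting to one of the two edges therefore lowers $\Phi$. Descending in this way and using Lemma 4 gives
$$\dim(\mathcal F)\le\Phi(\mathcal F)\le D|H|\le Cb^2\beta/\varepsilon .$$
Lemma 7 proves the upper bound.

For the lower bound, put $\alpha=\sqrt{\beta/n}$. Take the constants together with all maps from $[n]$ to $\{\frac12\pm\alpha\}$. Present each covariate once and choose an outcome that the learner considers no more likely than the other. The regret is at least $n\log(1+2\alpha)\ge\sqrt{n\beta}$.

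Let $\hat y_t$ be the mean of the first $t$ outcomes. The values of $f_\star$ lie in an interval of length $2\alpha$. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\delta$,
$$\sum_{s\le t}(f_\star(x_s)-\hat y_t)^2\le\beta+\tfrac12\log(2n/\delta)\qquad\text{for all }t\le n .$$
The functions satisfying this inequality form a confidence sequence of size $4\beta+2\log(2n/\delta)$. Since $\beta\ge\log n$, the model is $(C\beta,C)$-estimable. ∎
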